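# Sharp Thresholds for the Existence of Payoff-Controlling Strategies in Random Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-determinant (ZD) strategy lets one player of a repeated game impose a linear relation on the payoffs. Known criteria decide whether a given game allows this, but do not say how common such games are. We answer this question for large stage games with a fixed number of players and i.i.d. payoffs whose law is a Lipschitz image of a Gaussian, such as the normal or uniform law. Let the controller have $n$ actions and the opponents $m$ action profiles. The opponents see the whole past, while the controller receives an arbitrary finite signal about their actions. For every discount factor $\delta<1$, the possibility of enforcing $k$ relations, with any amount of memory, sets in at a sharp threshold $n_{\rm c}\in[m,2km]$. The threshold is given by a Gaussian integral and does not depend on the payoff law. For Gaussian payoffs, perfect monitoring and no discounting, we also find the asymptotic probability that a ZD strategy exists. With two players it is $1-\exp(-\sqrt2\,n^24^{-m}m\log m)+o(1)$. In these games ZD strategies therefore need exponentially many actions, although linearly many suffice for payoff control.

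## 1. Introduction

Press and Dyson [1] showed that a player of the repeated prisoner's dilemma can force the two payoffs onto a straight line, whatever the opponent does. Their zero-determinant (ZD) strategies were later adapted to general action spaces [2], discounting [3], noisy observation [4], and several simultaneous relations [5]. A strategy of any form that has this power is called autocratic.

Which games allow such control? Ueda [6] proved that, with perfect monitoring and no discounting, a ZD strategy exists exactly when two pure actions of the controller give opposite signs to some affine combination of payoffs. He called such stage games ZD games. He asked how they relate to other classes of games, and what happens with discounting, imperfect monitoring and longer memory. For one relation under perfect monitoring, Dimou and McAvoy [7] characterized what arbitrary strategies can enforce in discounted games, and showed that two mixed actions suffice. Without discounting the problem is related to Blackwell's approachability [8, 9]. These results test one game at a time. They do not tell whether payoff control is a peculiarity of structured games such as social dilemmas, or a common phenomenon.

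We settle this for games with independent random payoffs, under the assumptions of Section 2. Let the controller have $n$ actions, and let the opponents have $m\to\infty$ action profiles.

- Theorem 1 gives a sharp threshold $n_{\rm c}$ for enforcing $k$ relations against fully informed opponents. It covers all strategies, every fixed discount factor $\delta<1$, and every signal whose law depends only on the opponents' actions. Below the threshold no system of $k$ relations can be enforced. Above it, every such system through the mean payoff can be.
- Theorem 2 concerns perfect monitoring, $0<\delta<1$ and $k\ge2$. A machine that is autocratic from each of its states needs a number of states that diverges at the threshold with exponent $(k-1)/2$.
- Theorem 3 gives the asymptotic probability that a Gaussian game is a ZD game. With $N$ players, the transition occurs at $n\asymp 2^m/\sqrt{m^{N-1}\log m}$.

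The closest results on random games concern a single payoff matrix played once. Cover [10] showed that its value changes sign at $n\approx m$, and Wendel's theorem [11] puts the appearance of an equalizing mixed action at $n\approx2m$. These are the two ends of our curve for $k=1$ and perfect monitoring. Finer properties of random matrix games are studied in Refs. [12–14]; in particular, Cosson and Massoulié [13] apply Gordon's inequality to the value.

Our proofs use the decomposition into current and continuation payoffs [15, 16] and the Gaussian theory of random convex programs [17, 18]. For non-Gaussian laws we adapt the splitting into large and small coordinates of Oymak and Tropp [19], and a Lindeberg argument for min–max problems as in Han and Shen [20].

Section 2 sets up the model and recalls the tools. Section 3 contains the theorems, their proofs and examples. Section 4 discusses the scope of the results.

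## 2. Preliminaries

### 2.1 Repeated games

There are $N\ge2$ players. Player 1, the *controller*, chooses $a\in\{1,\dots,n\}$. The others, the *opponents*, choose an action profile $b\in\{1,\dots,m\}$. The payoff vector is $s(a,b)\in\mathbb R^N$. We put $s(x,b):=\sum_ax_as(a,b)$ for $x\in\mathbb R^n$, and write $\Delta_n$ for the set of mixed actions.

After each round a signal $\omega$ is drawn from a finite set with probability $Q(\omega|b)$. The controller observes only her own actions and the signals. The opponents observe all past actions and signals. Monitoring is *perfect* if $\omega=b$. All behavior strategies are allowed. For $0\le\delta<1$ the payoff vector of the repeated game is
$$\mathcal S:=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb E\,s(a_t,b_t).$$
Let $\mathcal L_k$ be the set of $k\times N$ matrices with orthonormal rows. Any $k$ independent linear relations can be written as $L\mathcal S=\text{const}$ with $L\in\mathcal L_k$.

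**Definition 1.** A strategy *enforces $k$ relations* if, for some $L\in\mathcal L_k$, the vector $L\mathcal S$ does not depend on the opponents' strategies.

**Definition 2.** A *machine* has finitely many states. In state $i$ it plays a mixed action $x_i$, and then draws its next state from a law depending on $(i,a,\omega)$. It is *autocratic for $L$* if, from each initial state, $L\mathcal S$ does not depend on the opponents' strategies. The initial state may be drawn at random.

We need ZD strategies only through the following criterion.

**Criterion** (Ueda [6]). *With perfect monitoring and no discounting, the controller has a ZD strategy if and only if there are actions $a\ne a'$ and an affine function $f$ on $\mathbb R^N$, not vanishing on all payoff vectors, such that $f(s(a,b))\ge0\ge f(s(a',b))$ for all $b$.*

### 2.2 Random stage games

The $Nnm$ numbers $s_j(a,b)$ are independent copies of $\psi(g)$, where $g$ is standard normal and $\psi$ is a fixed Lipschitz function. They are normalized to mean $0$ and variance $1$. The game is drawn once and is known to the players.

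*With high probability* (w.h.p.) means with probability tending to $1$ as $m\to\infty$, uniformly in $n$ and $Q$. Positive constants $c,C$ may depend on $N,\delta,\psi$ and on a fixed margin $\varepsilon$. We write $|\cdot|$ for the Euclidean norm, $z_\pm$ for coordinatewise positive and negative parts, and $g,h$ for independent standard Gaussian vectors.

We use four standard facts.

**(F1)** A $\kappa$-Lipschitz function $F$ of $g$ satisfies $\operatorname{Var}F\le\kappa^2$ and $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2\kappa^2}$.

**(F2)** A matrix $\xi$ with i.i.d. entries as above and both dimensions $O(m)$ has operator norm $\|\xi\|=O(\sqrt m)$, both w.h.p. and in expectation.

**(F3)** (Gordon [17].) Let $X,Y$ be finite sets of vectors and $\varphi$ a function on $Y$. For a standard Gaussian matrix $G$ and an independent standard normal $g_0$,
$$\mathbb E\min_{x\in X}\max_{y\in Y}\big[x\cdot Gy+|x||y|g_0-\varphi(y)\big]\ge\mathbb E\min_{x\in X}\max_{y\in Y}\big[|x|\,g\cdot y-|y|\,h\cdot x-\varphi(y)\big].$$

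**(F4)** (Arratia, Goldstein and Gordon [21].) Let $W=\sum_iI_i$ be a finite sum of indicators. Suppose that each $I_i$ is independent of the family of indicators outside a neighborhood $A_i\ni i$. Then
$$|\mathbb P(W=0)-e^{-\mathbb EW}|\le\sum_i\sum_{j\in A_i}\mathbb EI_i\,\mathbb EI_j+\sum_i\sum_{j\in A_i\setminus\{i\}}\mathbb E[I_iI_j].$$

## 3. Results

### 3.1 Threshold for the existence of autocratic strategies

Let $U$ be the closed unit ball of $\mathbb R^k$. For a unit vector $e\in\mathbb R^k$ and a nonempty compact convex set $K\subseteq U$, define
$$D(e,K):=\Big\{\Big(e-\delta\sum_\omega Q(\omega|b)\,u_\omega\Big)_{b=1}^m:\ u_\omega\in K\Big\}\subset\mathbb R^{km},$$
$$\nu(e,K):=2\min_{r\ge0}\mathbb E\operatorname{dist}\big(g,\,rD(e,K)\big)^2,\qquad n_{\rm c}:=\nu(e,U).\tag{1}$$
By rotation invariance, $n_{\rm c}$ does not depend on $e$. Every $v\in rD(e,K)$ satisfies
$$e\cdot v_b\ge(1-\delta)r,\qquad|v_b|\le2r\qquad(\forall b).\tag{2}$$
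The first inequality gives $\nu\ge m$, and the choice $r=0$ gives $\nu\le2km$. By Jensen's inequality the expectation in (1) is at least $(1-\delta)^2r^2m$. Hence the minimum is attained at some $r\le\sqrt k/(1-\delta)$.

**Theorem 1.** *Fix $1\le k\le N$, $0\le\delta<1$ and $0<\varepsilon<1$. In the model of Section 2 the following hold w.h.p.*

*(i) If $n\le n_{\rm c}-\varepsilon m$, no strategy enforces $k$ relations. Moreover, for every strategy and every $L\in\mathcal L_k$, the opponents can produce two values of $L\mathcal S$ at distance at least $c/\sqrt m$.*

*(ii) If $n\ge n_{\rm c}+\varepsilon m$, then for every $L\in\mathcal L_k$ some machine that is autocratic for $L$ enforces $L\mathcal S=0$. It has two states if $k=1$, and at most $C_{k,\delta}\,\varepsilon^{-(k-1)/2}$ states otherwise.*

We prepare three lemmas. Put $\theta:=m^{-0.45}$. For a unit vector $x$, let $x^\sharp$ keep the coordinates of modulus greater than $\theta$ and set the others to zero. Let $x^\flat:=x-x^\sharp$ and $\sigma(x):=|x^\flat|$. The vector $x^\sharp$ has at most $m^{0.9}$ nonzero coordinates.

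**Lemma 1.** *Let $\xi$ be a $p\times q$ matrix as in (F2), and let $T$ be a nonempty set of unit vectors in $\mathbb R^p$. Let $D\subseteq\mathbb R^q$ be a nonempty closed convex set whose nearest-point map $\Pi$ satisfies $|\Pi z|_\infty\le C(1+|z|_\infty)$. Put*
$$d(x):=\mathbb E\operatorname{dist}\big(\xi^{\mathsf T}x^\sharp+\sigma(x)g,\ D\big).$$
*Then w.h.p.*
$$\inf_{x\in T}\operatorname{dist}(\xi^{\mathsf T}x,D)\ \ge\ \mathbb E\inf_{x\in T}\big[d(x)-h\cdot x^\flat\big]-o(\sqrt m).$$
*The error term and the failure probability are uniform in $T$ and $D$.*

*Proof.* Split $T$ into $\exp(O(m^{0.9}\log m))$ cells. In each cell the support $I$ of $x^\sharp$ is fixed, and $x^\sharp$ and $\sigma(x)$ vary by at most $1/m$. Fix a cell $T'$ and a point $x_0\in T'$. Put
$$\zeta:=\xi^{\mathsf T}x_0^\sharp,\qquad\varphi(y):=\sup_{v\in D}v\cdot y,\qquad Y:=\{y:|y|\le1,\ |y|_\infty\le\theta,\ \varphi(y)<\infty\},$$
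$$F:=\inf_{x\in T'}\sup_{y\in Y}\big[(\zeta+\xi^{\mathsf T}x^\flat)\cdot y-\varphi(y)\big].$$
Since $\operatorname{dist}(z,D)=\sup_{|y|\le1}[z\cdot y-\varphi(y)]$, we have $\operatorname{dist}(\xi^{\mathsf T}x,D)\ge F-\|\xi\|/m$ on $T'$. The quantity $F$ is an $O(1)$-Lipschitz function of the Gaussian variables that generate $\xi$. By (F1), w.h.p. $F\ge\mathbb EF-m^{0.46}$ in all cells at once. It remains to bound $\mathbb EF$.

We first replace the rows of $\xi$ outside $I$ by Gaussian rows. Note that $\zeta$ does not depend on these rows. Cut $\{x^\flat:x\in T'\}$ and $Y$ into $\exp(O(m\log m))$ pieces of diameter at most $1/m$, and keep one point of each piece. In a piece of $Y$, keep a point where $\varphi$ is within $1$ of its infimum. Passing to these finite sets changes each expectation below by $O(1)$.

Replace the maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ and the minimum by $-\beta^{-1}\log\sum e^{-\beta(\cdot)}$, where $\beta:=m^{0.55}$. The error is $O(m^{0.45}\log m)$. An entry $\xi_{ij}$ with $i\notin I$ enters each term linearly, with a coefficient of modulus at most $\theta^2$. Thus the third derivative of the smoothed function in $\xi_{ij}$ is $O(\beta^2\theta^6)$. Now exchange these entries one at a time for standard normal variables. The first two moments agree, so by Taylor's formula the expectation changes in total by $O(m^2\beta^2\theta^6)=O(m^{0.4})$.

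Next apply (F3) conditionally on $\zeta$. With $z:=\zeta+\sigma(x_0)g$ we obtain
$$\mathbb EF\ge\mathbb E\sup_{y\in Y}[z\cdot y-\varphi(y)]-\mathbb E\Big(\sup_{x\in T'}h\cdot x^\flat\Big)_+-o(\sqrt m).$$
Removing the positive part costs at most $\mathbb E|h\cdot x_0^\flat|\le1$.

The coordinates of $z$ are sub-Gaussian, so $|z|_\infty\le\log m$ outside an event of probability $o(1/m)$. In that case the vector
$$y=\frac{z-\Pi z}{\max(|z-\Pi z|,\,m^{0.46})}$$
belongs to $Y$ and gives $z\cdot y-\varphi(y)\ge\operatorname{dist}(z,D)-m^{0.46}$. On the exceptional event take $y=0$. Hence
$$\mathbb EF\ge d(x_0)-\mathbb E\sup_{x\in T'}h\cdot x^\flat-o(\sqrt m).$$
Since $d(x)=d(x_0)+O(1)$ on $T'$, the lemma follows. $\square$

We shall bound $d(x)$ in two ways. First, Jensen's inequality gives
$$d(x)\ge\mathbb E\operatorname{dist}(\sigma(x)g,D).\tag{3}$$
Second, let $Z$ be the scalar product of $\xi^{\mathsf T}x^\sharp+\sigma(x)g$ with a fixed unit vector. It has mean $0$, variance $1$ and bounded fourth moment. By Hölder's inequality,
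$$\mathbb EZ_+=\mathbb EZ_-\ge c_0,\tag{4}$$
where $c_0>0$ depends only on $\psi$.

From now on $\xi$ is the $n\times Nm$ matrix of all payoffs. For $L\in\mathcal L_k$ we write $B(x):=(Ls(x,b))_b\in\mathbb R^{km}$.

**Lemma 2.** *Let $n=O(m)$. The following hold w.h.p.*

*(a) For all $L\in\mathcal L_k$, $x\in\mathbb R^n_+$, $r\ge0$, and all $(e,K)$ with $\nu(e,K)\ge n+\varepsilon m$,*
$$\operatorname{dist}\big(B(x),rD(e,K)\big)\ge c\sqrt m\,|x|.$$

*(b) For all unit vectors $\alpha\in\mathbb R^N$, we have $\max_{x\in\Delta_n}\min_b\alpha\cdot s(x,b)\le C/\sqrt m$.*

*Proof.* (a) By scaling, take $|x|=1$. If $r$ exceeds a large constant, the claim follows from (2) and (F2). For bounded $r$, the distance is $O(\sqrt m)$-Lipschitz in $(L,e,K,r)$, with the Hausdorff metric for $K$. For any fixed mesh, the admissible parameters have a net of bounded size. It therefore suffices to treat one parameter value, with a constant $c$ that does not depend on it.

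Apply Lemma 1 to the nonnegative unit vectors and to
$$D=\{z\in\mathbb R^{Nm}:(Lz_b)_b\in rD(e,K)\}.$$
The condition on $\Pi$ holds by (2). From (3), (1) and (F1) we get $d(x)\ge\sigma\sqrt{\nu/2}-1$, where $\sigma=\sigma(x)$. By (2), $\operatorname{dist}(z,D)\ge m^{-1/2}\sum_b(e\cdot Lz_b)_-$, so (4) gives $d(x)\ge c_0\sqrt m$.

On the other hand $h\cdot x^\flat\le\sigma|h_+|$, and $\mathbb E(|h_+|-\sqrt{n/2})_+\le1$. Since $\nu\le2km$, we have $\sqrt{n/2}\le(1-\frac{\varepsilon}{4k})\sqrt{\nu/2}$. The expectation in Lemma 1 is thus at least
$$\inf_{\sigma\ge0}\Big[\max\big(\sigma\sqrt{\nu/2},\,c_0\sqrt m\big)-\big(1-\tfrac{\varepsilon}{4k}\big)\sigma\sqrt{\nu/2}\Big]-2\ \ge\ \frac{\varepsilon c_0}{4k}\sqrt m-2.$$

(b) Apply Lemma 1 to $D=\{z:\alpha\cdot z_b\ge0\ \forall b\}$ and to the nonnegative unit vectors with $|x|_1\le\eta\sqrt m$. Again $d(x)\ge c_0\sqrt m$. For $t>0$,
$$h\cdot x^\flat\le t\eta\sqrt m+|(h-t\mathbf 1)_+|.$$
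The expectation of the right side is below $c_0\sqrt m/2$ if $t$ is chosen large and then $\eta$ small. With a net in $\alpha$, we conclude that w.h.p. every $x\in\Delta_n$ with $\min_b\alpha\cdot s(x,b)\ge0$ has $|x|\le1/(\eta\sqrt m)$. For such $x$, $\min_b\alpha\cdot s(x,b)\le\|\xi\||x|/\sqrt m\le C/\sqrt m$. $\square$

**Lemma 3.** *Let $e$, $K$ and $r\le\sqrt k/(1-\delta)$ be given, and suppose that*
$$2\,\mathbb E\operatorname{dist}(g,rD(e,K))^2+\varepsilon m\le n=O(m).$$
*Then w.h.p., for every $L\in\mathcal L_k$, some $x\in\Delta_n$ satisfies $B(x)\in\sqrt{\pi/n}\;rD(e,K)$.*

*Proof.* Note that $n\ge m$. Fix $L$. By applying $L^{\mathsf T}$ to each block, identify $\mathbb R^{km}$ isometrically with a subspace $E\subseteq\mathbb R^{Nm}$. Put $D_0:=rD(e,K)\subset E$ and, for $y\in E$,
$$t(y):=\sqrt{\pi/n}\,\min_{v\in D_0}v\cdot y.$$
By (2), $|t(y)|\le C|y|$ and $|t(y)-t(y')|\le C|y-y'|_1/\sqrt m$.

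If no suitable $x$ exists, the separation theorem gives a unit vector $y\in E$ with $\xi y\le t(y)\mathbf 1$. We exclude this by proving that w.h.p.
$$\min_{y\in E,\,|y|=1}\big|(\xi y-t(y)\mathbf 1)_+\big|\ge c\sqrt m.\tag{5}$$
The left side is $O(\sqrt m)$-Lipschitz in $L$, so a finite net then covers all $L$.

Cover the range of $t(y)$ by finitely many intervals $[t-\eta,t]$, where $\eta$ is a small constant. For each interval, apply Lemma 1 to the matrix $\xi^{\mathsf T}$, the unit vectors $y\in E$ with $t(y)\in[t-\eta,t]$, and $D=(-\infty,t]^n$. Write $\sigma=\sigma(y)$. Testing against $g_+/|g_+|$ in (3), and using (4), we get the two bounds
$$d(y)\ge\sigma\sqrt{n/2}-t\sqrt{n/\pi}-o(\sqrt m),\qquad d(y)\ge(c_0-|t|)\sqrt n.\tag{6}$$

Let $y'\in E$ be obtained from $y$ by setting to zero every block that meets the support of $y^\sharp$. Then $|y'|\le\sigma$, and both $|y-y'|_1$ and $|y^\flat-y'|_1$ are $O(m^{0.45})$. In particular $t(y')=t(y)+o(1)$, and so $|t|\le C\sigma+\eta+o(1)$.

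Let $h_E$ be the projection of $h$ on $E$, and let $v$ be the point of $D_0$ nearest to $-h_E$. Since $h\cdot y'=(h_E+v)\cdot y'-v\cdot y'$,
$$h\cdot y^\flat\le\sigma\operatorname{dist}(-h_E,D_0)-\sqrt{n/\pi}\;t(y')+O(m^{0.45}|h|_\infty).\tag{7}$$
By hypothesis the distance in (7) has mean at most $\sqrt{(n-\varepsilon m)/2}$. By (F1) its variance is at most $1$.

Combine the first bound in (6) with (7), and the second with $h\cdot y^\flat\le\sigma|h|$. This gives
$$d(y)-h\cdot y^\flat\ge\big[\max(c_1\sigma,\ c_0-C_1\sigma)-\eta\big]\sqrt n-\mathcal R.$$
Here $c_1,C_1>0$ do not depend on $\eta$. The remainder $\mathcal R$ does not depend on $y$, and $\mathbb E\mathcal R=o(\sqrt m)$. The maximum is at least $c_0c_1/(c_1+C_1)$. For small $\eta$, Lemma 1 therefore gives (5). $\square$

*Proof of Theorem 1.* **(Necessity)** Work on the event of Lemma 2, and fix $L$. For a strategy $\mathcal T$ of the controller, consider the vector $L\mathcal S/(1-\delta)$. Let $w(\mathcal T)$ be its value when the opponents always play $b=1$. Let $\operatorname{osc}(\mathcal T)$ be the sum, over its $k$ coordinates, of the supremum minus the infimum over the opponents' strategies. We must show that $\operatorname{osc}(\mathcal T)\ge c/\sqrt m$.

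Let $x$ be the first mixed action of $\mathcal T$, and let $\mathcal T_{a\omega}$ be its continuation after $(a,\omega)$. The opponents can open with any $b$, and can then choose their continuation separately for each $(a,\omega)$. Hence, for all $b$,
$$\delta\sum_{a,\omega}x_aQ(\omega|b)\operatorname{osc}(\mathcal T_{a\omega})\le\operatorname{osc}(\mathcal T),\tag{8}$$
$$\Big|w(\mathcal T)-Ls(x,b)-\delta\sum_{a,\omega}x_aQ(\omega|b)\,w(\mathcal T_{a\omega})\Big|\le\operatorname{osc}(\mathcal T).\tag{9}$$

For $\lambda\ge1$ define
$$\Phi(\lambda):=\sup_{\mathcal T}\big[\,|w(\mathcal T)|-\lambda\operatorname{osc}(\mathcal T)\big].$$
The opponents know the controller's current mixed action. In every round they can therefore minimize the component of $Ls$ in the direction of $w(\mathcal T)$. By Lemma 2(b), this shows $\Phi(1)\le C/\sqrt m$. We claim that
$$\Phi(2\lambda)\le\Phi(\lambda)_+-c/\sqrt m\qquad(\lambda\ge1).\tag{10}$$

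Put $R:=\Phi(\lambda)_+$, and take any $\tau>R-\Phi(2\lambda)$. Choose $\mathcal T$ with $|w(\mathcal T)|-2\lambda\operatorname{osc}(\mathcal T)\ge R-\tau$. We also have $|w(\mathcal T)|-\lambda\operatorname{osc}(\mathcal T)\le R$. It follows that
$$\lambda\operatorname{osc}(\mathcal T)\le\tau,\qquad|w(\mathcal T)-Re|\le\tau$$
for some unit vector $e$.

By the definition of $\Phi$, each $w(\mathcal T_{a\omega})$ lies within $\lambda\operatorname{osc}(\mathcal T_{a\omega})$ of a point $Ru_{a\omega}$ with $u_{a\omega}\in U$. Put $u_\omega:=\sum_ax_au_{a\omega}\in U$. Equations (8) and (9) give
$$\Big|Ls(x,b)-R\Big(e-\delta\sum_\omega Q(\omega|b)u_\omega\Big)\Big|\le3\tau\qquad(\forall b).$$
Thus $\operatorname{dist}(B(x),RD(e,U))\le3\tau\sqrt m$. Lemma 2(a) and $|x|\ge n^{-1/2}$ now give $\tau\ge c/\sqrt m$, which proves (10).

Iterating (10) a bounded number $j$ of times yields $\Phi(2^j)\le-c/\sqrt m$. Hence $\operatorname{osc}(\mathcal T)\ge2^{-j}c/\sqrt m$ for every $\mathcal T$. This proves (i).

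**(Sufficiency)** By discarding actions we may assume $n=\lceil n_{\rm c}+\varepsilon m\rceil$. Let $r$ attain the minimum that defines $n_{\rm c}$. If $k=1$, take $e_1=1$ and $e_2=-1$. If $k\ge2$, let $e_1,\dots,e_q$ be a $\sqrt\eta$-net of the unit sphere with $q=O(\eta^{-(k-1)/2})$. In both cases $K:=\operatorname{conv}\{e_i\}$ contains $(1-\eta)U$, so
$$\operatorname{dist}(g,rD(e_i,K))\le\operatorname{dist}(g,rD(e_i,U))+\eta r\sqrt m.$$
Take $\eta=c_{k,\delta}\,\varepsilon$ with $c_{k,\delta}$ small. Then Lemma 3 applies to every $e_i$, with margin $\varepsilon/2$.

Put $R:=r\sqrt{\pi/n}$. W.h.p., for every $L$ there are $x_i\in\Delta_n$ and $u_{i\omega}\in K$ such that
$$Re_i=Ls(x_i,b)+\delta\sum_\omega Q(\omega|b)\,Ru_{i\omega}\qquad(\forall i,\forall b).\tag{11}$$
Write $u_{i\omega}$ as a convex combination $\sum_jP(j|i,\omega)e_j$. Consider the machine that plays $x_i$ in state $i$ and moves according to $P$, and let $i_t$ be its state in round $t$. Whatever the opponents do, (11) gives
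$$\mathbb E\,Ls(a_t,b_t)=R\,\mathbb Ee_{i_t}-\delta R\,\mathbb Ee_{i_{t+1}}.$$
Summing over $t$, we obtain $L\mathcal S=(1-\delta)R\,\mathbb Ee_{i_1}$. So the machine is autocratic for $L$. Since $0\in K$, the initial state can be drawn with $\mathbb Ee_{i_1}=0$. This proves (ii). $\square$

### 3.2 Examples

**Perfect monitoring.** Here $D(e,U)$ is a product of $m$ balls, and
$$n_{\rm c}=\gamma_k(\delta)\,m,\qquad\gamma_k(\delta):=2\min_{r\ge0}\mathbb E\big(|g-re|-\delta r\big)_+^2,\quad g\in\mathbb R^k.\tag{12}$$
The function $\gamma_k(\delta)$ increases with $k$ and decreases with $\delta$, and $\gamma_k(0)=2k$. Moreover,
$$|g-re|-\delta r\le-g\cdot e+\frac{|g|^2}{2r}+(1-\delta)r.$$
Taking $r=(1-\delta)^{-1/2}$ shows that $\gamma_k(\delta)\to1$ as $\delta\to1$, for every $k$. Patience thus lowers the required number of actions from $2km$ to $m$.

A two-player game has three phases, according to the limit of $n/m$.

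- Below $\gamma_1(\delta)$, the controller can enforce no linear relation.
- Between $\gamma_1(\delta)$ and $\gamma_2(\delta)$, she can enforce every line through the mean payoff, including $\mathcal S_2=0$ and $\mathcal S_1=\chi\mathcal S_2$ for any $\chi$. She cannot fix both payoffs.
- Above $\gamma_2(\delta)$, she can fix both payoffs.

Numerically, $\gamma_1(0.5)\approx1.71$, $\gamma_1(0.9)\approx1.18$ and $\gamma_1(0.99)\approx1.02$.

**An unobserved opponent.** Suppose that the controller sees all opponents except one, who has $M$ actions. The profiles then form $m/M$ classes, and the points of $D(e,U)$ are constant on each class. Splitting $g$ into its class means and the remainder gives
$$n_{\rm c}=\frac mM\big[\gamma_k(\delta)+2k(M-1)\big].$$

**Few signals.** In general, $D(e,U)$ lies in a subspace of dimension $k\operatorname{rank}Q$. Hence $n_{\rm c}\ge2k(m-\operatorname{rank}Q)$. With $o(m)$ signals the threshold is $(2k+o(1))m$, the same as in the one-shot game.

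### 3.3 Memory near the threshold

For one relation, two states suffice throughout the phase where control is possible. For several relations, the number of states in Theorem 1 has the right order.

**Theorem 2.** *Assume perfect monitoring, $0<\delta<1$ and $2\le k\le N$. There are $c,C>0$, depending only on $k$ and $\delta$, with the following property. If $0<\varepsilon<1$ and $n/m\to\gamma_k(\delta)+\varepsilon$, then w.h.p. the least number of states of a machine that is autocratic for some $L\in\mathcal L_k$ lies between $c\,\varepsilon^{-(k-1)/2}$ and $C\varepsilon^{-(k-1)/2}$.*

The exponent comes from the classical rate of approximation of a ball by polytopes [22].

*Proof.* The upper bound follows from Theorem 1(ii).

Consider an autocratic machine with $q$ states, and let $w_i$ be the value of $L\mathcal S/(1-\delta)$ from state $i$. Conditioning on the first round gives $w_i-Ls(x_i,b)\in\delta\operatorname{conv}\{w_j\}$ for all $i$ and $b$. Choose $i$ with $|w_i|$ maximal. Then $B(x_i)\in|w_i|\,D(e,K)$ for some unit vector $e$ and some polytope $K\subseteq U$ with at most $q$ vertices. By Lemma 2(a), w.h.p. this forces
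$$\nu(e,K)<n+\varepsilon m\le(\gamma_k(\delta)+3\varepsilon)m.$$
It therefore suffices to prove, for all such $K$ and all $r\ge0$, that
$$2\,\mathbb E\operatorname{dist}\big(g,r(e-\delta K)\big)^2\ge\gamma_k(\delta)+c\,q^{-2/(k-1)}.\tag{13}$$

The left side is at least $\Gamma(r):=2\mathbb E(|g-re|-\delta r)_+^2$. We have $\Gamma'(0+)=-4\delta\,\mathbb E|g|<0$, and $\Gamma(r)\to\infty$ as $r\to\infty$. Hence $\Gamma\ge\gamma_k(\delta)+c$ outside a compact interval $J\subset(0,\infty)$, and we may assume $r\in J$.

Write $re-g=\rho u$ with $\rho\ge0$ and $|u|=1$, and put $\varphi_K(u):=\max_{v\in K}u\cdot v$. Then
$$\operatorname{dist}\big(g,r(e-\delta K)\big)\ge(\rho-\delta r)+\delta r\big(1-\varphi_K(u)\big).$$
On the shell $1\le\rho-\delta r\le2$, the density of $g$ is bounded below. So the left side of (13) exceeds $\Gamma(r)$ by at least $c\int(1-\varphi_K(u))\,du$, where the integral is over the unit sphere.

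The caps of radius $c\,q^{-1/(k-1)}$ around the directions of the nonzero vertices cover at most half of the sphere. Outside these caps, $1-\varphi_K(u)\ge c\,q^{-2/(k-1)}$. This proves (13). $\square$

### 3.4 Relation to ZD games

We now turn to the setting of Ref. [6], with perfect monitoring and no discounting. Control by general strategies is again possible once $n\ge(1+\varepsilon)m$. Indeed, (11) with $k=1$ and $\delta$ close to $1$ gives mixed actions with $Ls(x_1,b)\ge0\ge Ls(x_2,b)$ for all $b$. Choosing between them according to the sign of the accumulated sum of $Ls(x_{i_t},b_t)$ keeps that sum bounded, as in Refs. [8, 9]. ZD strategies appear only at a much larger $n$.

**Theorem 3.** *Fix $N\ge2$, and let the vectors $s(a,b)$ be independent with a common nondegenerate Gaussian law. Put*
$$\Lambda:=\frac{2^{N-1}(N-1)\sqrt N}{N!}\cdot\frac{n^2\,m^{N-1}\log m}{4^m}.$$
*With perfect monitoring and no discounting, the controller has a ZD strategy with probability $1-e^{-\Lambda}+o(1)$ as $m\to\infty$, uniformly in $n$.*

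The expected number of pairs of actions satisfying the Criterion has a factor $\sqrt m$ in place of $\log m$. Most of that expectation comes from actions too extreme to occur, so the count has to be truncated. A similar truncation appears in hypergraph coloring [23]. Step 1 below is related to the counting of $k$-sets [24].

*Proof.* The Criterion is invariant under invertible affine maps, so we take the standard Gaussian law. Call the set $\{s(a,b)\}_{b}\subset\mathbb R^N$ *row $a$*. For large $m$, almost surely a ZD strategy exists if and only if two rows are weakly separated by a hyperplane.

This event is monotone in $n$, so we may assume $\Lambda\to\lambda\in(0,\infty)$. Put $\ell:=\frac{N-1}2\log m$, and let $\tilde O$ hide powers of $\log m$. Then
$$m^{N-1}=e^{2\ell},\qquad n2^{-m}=O(e^{-\ell}).$$
Let $H(\alpha,u)$ be the closed half-space with inner unit normal $\alpha$ and Gaussian measure $(1-u/m)/2$. We call $u$ its *level*. The opposite half-space is $H(-\alpha,-u)$. A row lies in $H(\alpha,u)$ with probability at most $2^{-m}e^{-u}$.

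**Step 1: Counting separated pairs.** We work with the first $d$ coordinates, where $1\le d\le N$. For a point $z$ put $\hat z:=(z_1,\dots,z_{d-1},1)$. To an ordered pair $(a,a')$ attach the following linear program in $v\in\mathbb R^d$:
$$\text{minimize }v_d\quad\text{subject to}\quad v\cdot\hat z\le z_d\ \text{ on row }a,\qquad v\cdot\hat z\ge z_d\ \text{ on row }a'.$$
Almost surely an optimal solution, if there is one, is unique, and its hyperplane passes through exactly $d$ of the points.

Conversely, for $d$ generic points write $(0,\dots,0,1)=\sum_i\mu_i\hat z^{(i)}$, where all $\mu_i\neq0$. By duality, the hyperplane through them is optimal exactly when it is feasible, the points with $\mu_i<0$ belong to row $a$, and the others belong to row $a'$.

For $d$ independent Gaussian points, let $j$ be the number of negative $\mu_i$, and let $p$ be the Gaussian measure above their hyperplane. The probability that an optimum exists and has measure in a set $J$ above it is then
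$$\frac1{d!}\,\mathbb E\Big[(m)_j\,(m)_{d-j}\;p^{m-j}(1-p)^{m-d+j}\,\mathbb I(p\in J)\Big],\tag{14}$$
where $(m)_j$ is the falling factorial. The centroid of the $d$ points is independent of their differences. So the signed distance from the origin to their hyperplane is normal with variance $1/d$. It follows that $p$ has a continuous density, bounded by $\sqrt d$ and equal to $\sqrt d$ at $p=1/2$.

Let $P_d$ be the probability that two given rows are weakly separated in the first $d$ coordinates, with $P_0=0$. The rows are already separated in the first $d-1$ coordinates in each of these three cases:

- the separating hyperplane is vertical;
- the program is feasible but unbounded (use a recession direction);
- the programs for both orders are feasible (subtract two feasible solutions).

Therefore (14) with $J=[0,1]$ gives $P_d\le P_{d-1}+O(4^{-m}m^{d-1/2})$. In particular,
$$n^2P_{N-1}\to0.\tag{15}$$

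From now on $d=N$. Let $E_{aa'}(\kappa)$ be the event that the optimum exists and its two half-spaces have levels in $[-\kappa\ell,\kappa\ell]$. This corresponds to an interval $J$ of length $\kappa\ell/m$ centered at $1/2$. By (14), for fixed $\kappa>0$,
$$\sum_{a\ne a'}\mathbb P\big(E_{aa'}(\kappa)\big)=(1+o(1))\,n^2\,\frac{m^N}{N!}\,\frac{2^N}{4^m}\,\sqrt N\,\frac{\kappa\ell}m\ \longrightarrow\ \kappa\lambda.\tag{16}$$

**Step 2: Heights and directions of rows.** The *height* $u_a$ of row $a$ is the largest level of a half-space containing it. Call the row *active* if $u_a\ge-2\ell$. An active row is *regular* if both of the following hold, and *irregular* otherwise:

- all its points have norm at most $\log m$;
- any two half-spaces of level at least $-2\ell$ that contain it have normals within $(\log m)^2/m$ of each other.

We claim that
$$\mathbb P(\text{active})\le2^{-m}m^{C},\qquad\mathbb P(\text{irregular})\le2^{-m}e^{-c(\log m)^2}.\tag{17}$$
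A point of norm greater than $m$ occurs in a given row with probability at most $e^{-cm^2}$. Otherwise, rounding a normal to an $m^{-3}$-net lowers the level by at most $1$. So it suffices to consider polynomially many half-spaces of level $-2\ell-1$. This gives the first bound.

For the second bound, requiring a point of norm greater than $\log m$ costs a factor $e^{-c(\log m)^2}$. Also, two of these half-spaces whose normals make an angle $\vartheta$ intersect in measure at most
$$\frac12-\frac{\vartheta}{2\pi}+\frac{2\ell+1}m.$$
Raising this to the power $m$, with $\vartheta\ge(\log m)^2/2m$, completes the proof of (17).

Now fix a maximal $1/(m\log m)$-separated subset of the unit sphere. It has $\tilde O(e^{2\ell})$ points. For a regular row, take a normal that attains $u_a$, and let $\alpha_a$ be the nearest point of this set. The row lies in $H(\alpha_a,u_a-1)$. Hence, for each $\alpha$ and $u$,
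$$n\,\mathbb P(\text{row }a\text{ is regular},\ \alpha_a=\alpha,\ u_a\ge u)=O(e^{-\ell-u}).\tag{18}$$
If two regular rows are separated at levels in $[-2\ell,2\ell]$, then
$$u_a+u_{a'}\ge0,\qquad|\alpha_a+\alpha_{a'}|\le3(\log m)^2/m.\tag{19}$$
Given $\alpha_a$, this leaves $\tilde O(1)$ choices for $\alpha_{a'}$.

**Step 3: Poisson approximation.** Fix $0<\eta<1/2$. Let $W$ be the number of ordered pairs $(a,a')$ such that $E_{aa'}(1-2\eta)$ occurs and both rows are regular with height at most $(1-\eta)\ell$.

By (17), the pairs in $E_{aa'}(1-2\eta)$ with an irregular row have expected number $o(1)$. In any other pair that is not counted, one height exceeds $(1-\eta)\ell$ and the other is at least $-(1-2\eta)\ell$. By (18) and (19), such pairs have expected number $\tilde O(e^{-\eta\ell})$. Thus (16) gives
$$\mathbb EW\to(1-2\eta)\lambda.$$

Apply (F4), taking two pairs as neighbors when they share a row. The first error term is $O(1/n)$. In the second, a pair together with its reverse contributes $o(1)$ in total, by (15).

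The remaining terms come from a row $a$ that is separated from two other rows. If $u_a\in[i,i+1)$, both other rows have height at least $-i-1$. By (18) and (19), the expected number of such triples is
$$\tilde O\big(e^{2\ell}\cdot e^{-\ell-i}\cdot e^{2(-\ell+i)}\big)=\tilde O(e^{i-\ell}).$$
The sum over integers $i\le(1-\eta)\ell$ is $\tilde O(e^{-\eta\ell})$. Therefore $\mathbb P(W=0)\to e^{-(1-2\eta)\lambda}$.

If $W>0$, a ZD strategy exists. For the converse, (15), (17) and (18) show that, with probability tending to $1$, no pair is separated in the first $N-1$ coordinates, no row is irregular, and no height exceeds $(1+\eta)\ell$. On that event, the existence of a ZD strategy implies that some $E_{aa'}(1+\eta)$ occurs. By (16), the expected number of such pairs not counted in $W$ is $3\eta\lambda+o(1)$. Letting $\eta\to0$ completes the proof. $\square$

## 4. Concluding Remarks

Exact payoff control requires no special structure of the stage game. In large games with independent payoffs, it is decided by comparing the number of the controller's actions with the single number $n_{\rm c}$ in (1). Patience and monitoring enter only through this number. The ZD games of Ref. [6] form a much smaller class, because their criterion asks for two pure actions where two mixed actions would do. In a two-player Gaussian game with perfect monitoring and
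$$(1+\varepsilon)m\le n\ll 2^m/\sqrt{m\log m},$$
a sufficiently patient controller can w.h.p. enforce every line through the mean payoff, yet has no ZD strategy.

The results concern exact control, and approximate control on the scale $m^{-1/2}$. On a much coarser scale there is no transition: when $n\asymp m$, uniform play already keeps all payoffs within $O(\sqrt{\log m/m})$ of their means.

Several cases remain open. Independence of the payoffs excludes symmetric games. We have not treated signals whose law depends on the controller's own action. The impossibility in Theorem 1(i) uses that the opponents see the controller's signals, whereas the construction in (ii) works whatever they observe of the past. Finally, we do not know the threshold for memory-one strategies that are not of ZD form.
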